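\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\bf E}}
\newcommand{\D}{{\cal D}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mybox}[1]{\noindent\fbox{\parbox{0.97\textwidth}{#1}}}

\begin{document}
\title{Tight Bounds for Proper Learning and Testing\\ Sparse Polynomials with Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor polylogarithmic in $s/\epsilon$, the number of queries needed to learn $s$-sparse polynomials over ${\rm GF}(2)$ under the uniform distribution, for every error $\epsilon\le 1/s^3$. For $n$ variables and $\epsilon=1/s^\beta$, $\beta\ge3$, we give a polynomial-time proper learning algorithm with
$$\tilde O\left((1/\epsilon)^{H_2(1/\beta)}\right)+O\left(s\log(1/\epsilon)\log n\right)$$
queries, where $H_2$ is the binary entropy. This matches a lower bound of Bshouty. The previous upper bound was larger by a polynomial factor, about $s^{2.97}$ for large $\beta$.

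We also improve the upper bound for every $0<\beta<3$, and the lower bound for $0.441<\beta<2.618$.

As an application, we test $s$-sparse polynomials with the optimal $O(1/\epsilon)$ queries for $\beta\ge2.41$. This was known for $\beta>8.422$.
\end{abstract}

\section{Introduction}

A function $f:\{0,1\}^n\to\{0,1\}$ is an {\it $s$-sparse polynomial} if it is the sum modulo $2$ of at most $s$ products of variables. We ask how many black-box queries are needed to learn and to test such functions.

Throughout, $s\ge2$, $0<\epsilon\le1/2$, and logarithms are in base $2$. We write $\epsilon=1/s^\beta$ and $\Lambda=\log(s/\epsilon)$. The notations $\tilde O$ and $\tilde\Omega$ hide a fixed power of $\Lambda$.

\subsection{Learning}

The distance between two functions is the probability that they differ on a uniformly random assignment. A learning algorithm receives $s$, $\epsilon$ and a black-box for an $s$-sparse polynomial $f$. With probability at least $2/3$, it must output a function at distance at most $\epsilon$ from $f$. It is {\it proper} if its output is also an $s$-sparse polynomial.

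Exact interpolation from queries was studied by Clausen et al.~\cite{CDGK} and by Roth and Benedek~\cite{RB}. Schapire and Sellie~\cite{SS} gave a polynomial-time algorithm that uses queries and counterexamples, and hence also a learning algorithm in our model. Bshouty~\cite{B19} gave an algorithm with $\tilde O(s^2/\epsilon)\log n$ queries.

The best bounds we are aware of are those of Bshouty~\cite{B22}. Apart from a term $\tilde O(s)\log n$, his two algorithms make $(s/\epsilon)^{\gamma(\beta)+o(1)}$ and $(s/\epsilon)^{\gamma'(\beta)+o(1)}$ queries, where
\begin{align*}
\gamma(\beta)&=\min_{0<\eta\le1}\left[\frac{\eta+1}{\beta+1}+(1+1/\eta)H_2\left(\frac1{(1+1/\eta)(\beta+1)}\right)\right],\\
\gamma'(\beta)&=\max\left(1,\ \frac1{\beta+1}+H_2\left(\min\left(\frac1{\beta+1},\frac12\right)\right)\right).
\end{align*}
He also proved the lower bound $\tilde\Omega((1/\epsilon)^{H_2(\min(1/\beta,1/2))})+\Omega(s\log(1/\epsilon)\log n)$. The gap between these bounds is a power of $s$, and the exponent of this gap tends to about $2.97$ as $\beta$ grows.

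Let
$$Q(s,\epsilon)=\begin{cases}(1/\epsilon)^{H_2(1/\beta)}&\beta\ge3,\\ s\,(1/\epsilon)^{\log(3/2)}&\beta\le3.\end{cases}$$
Our main result is the following.

\begin{theorem}\label{one}
The class of $s$-sparse polynomials is properly learnable in time $poly(n,s,1/\epsilon)$ with
$$q_U=\tilde O\left(Q(s,\epsilon)+s^2\right)+O\left(s\left(\log\frac s\epsilon\right)\log n\right)$$
queries.
\end{theorem}

We complement it with a lower bound. Here $\varphi=(1+\sqrt5)/2$, so $\varphi^2\approx2.618$ and $\log\varphi\approx0.694$.

\begin{theorem}\label{two}
Let $\epsilon\le1/32$ and $n\ge(s\Lambda)^2$. Learning $s$-sparse polynomials, even non-properly and with unbounded time, requires
$$q_L=\Omega\left(s\left(\log\frac1\epsilon\right)\log n\right)+\begin{cases}\tilde\Omega\left((1/\epsilon)^{H_2(1/\beta)}\right)&\beta\ge\varphi^2,\\ \tilde\Omega\left((s/\epsilon)^{\log\varphi}\right)&\beta\le\varphi^2\end{cases}$$
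queries.
\end{theorem}

The new part of Theorem~\ref{two} is the bound $(s/\epsilon)^{\log\varphi}$. The other two expressions are from~\cite{B22}.

For $\beta\ge3$ we have $Q(s,\epsilon)\ge s^{2.75}$, and so the two theorems show that the query complexity is
$$\tilde\Theta\left((1/\epsilon)^{H_2(1/\beta)}\right)+\Theta\left(s\log(1/\epsilon)\log n\right).$$
By Theorem~\ref{two}, this formula is false for fixed $1\le\beta<\varphi^2$. The table compares the exponents of $s/\epsilon$, ignoring factors of $\log n$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\beta$&Upper bound~\cite{B22}&Theorem~\ref{one}&Theorem~\ref{two}&Lower bound~\cite{B22}\\ \hline
1&1.500&1.000&0.694&0.500\\
2&1.252&0.723&0.694&0.667\\
3&1.061&0.689&0.689&0.689\\
5&1.000&0.602&0.602&0.602\\
7&0.921&0.518&0.518&0.518\\
10&0.713&0.426&0.426&0.426\\ \hline
\end{tabular}
\end{center}

Theorem~\ref{one} lowers the exponent for every fixed $\beta>0$. A gap remains for $\beta<3$, and for constant $\epsilon$ we do not improve the quadratic dependence on $s$.

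\subsection{Property Testing}

A tester receives a black-box for an arbitrary Boolean function. With probability at least $2/3$, it must accept an $s$-sparse polynomial and reject a function at distance at least $\epsilon$ from all of them.

Diakonikolas et al.~\cite{DLMSW} gave a polynomial-time tester with $poly(s/\epsilon)$ queries. Bshouty reduced this to $\tilde O(s^2/\epsilon)$ in~\cite{B19}, and to $\tilde O(s/\epsilon)$ for $\beta>3.404$ in~\cite{B22}. Recently, Bshouty and Haddad~\cite{BH} obtained $O(1/\epsilon)$ queries for $\beta>8.422$, which meets the lower bound $\Omega(1/\epsilon)$ of~\cite{BG}. Combining their method with our algorithm, we get

\begin{theorem}\label{three}
The class of $s$-sparse polynomials is testable in polynomial time with
$$\tilde O\left(Q(s,\epsilon)+s^2\right)+O(1/\epsilon)$$
queries.

In particular, $\tilde O(s/\epsilon)$ queries suffice for $\beta\ge1$, and $O(1/\epsilon)$ queries suffice for $\beta\ge2.41$.
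\end{theorem}

\section{Techniques}

We outline the three proofs and indicate which ingredients come from earlier work.

\subsection{Upper Bound}

As in~\cite{B22}, we look for counterexamples under a product distribution $\D_p$ that is biased toward $1$. A hypothesis with error $\epsilon$ may survive about $Q=Q(s,\epsilon)$ such samples. There can be $s$ counterexamples to find, so a direct approach costs $sQ$. We show that when counterexamples are rare, each of them is worth many monomials on average.

Let $E$ be the set on which the current hypothesis is wrong. For $x\in E$, let $R_E(x)$ be the number of subcubes with lowest point $x$ that contain no other point of $E$. To become correct on all these subcubes, the hypothesis must change in at least $R_E(x)$ monomials. Our main lemma (Lemma~\ref{ineq}) is an inequality for arbitrary subsets of the cube. It implies that if $E$ has uniform measure at least $\epsilon$, then one sample from $\D_p$ forces $\tilde\Omega(s/Q)$ changes in expectation.

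Next we need a learner whose hypotheses change in only $\tilde O(s)$ monomials over the whole run. We use a variant of the stable sieves of Schapire and Sellie~\cite{SS}: the hypothesis interpolates the target on a set of points and is checked on their pairwise intersections. It may contain monomials that are not in the target. We show by a matching argument that a sum of matrix ranks pays for every insertion and deletion of a monomial. Hence, during $\tilde O(Q)$ samples, the error is below $\epsilon$ most of the time, and we can stop at a random moment. Maintaining the hypothesis costs $\tilde O(s^2)$ queries.

The dependence on $n$ is handled as in~\cite{B22}, by hashing the variables and locating the relevant ones at the end. We need no random zero projections, because with high probability no query satisfies a long monomial.

\subsection{Lower Bound}

The bound in~\cite{B22} hides one conjunction with $\log s$ negated variables. We hide $s/2^b$ conjunctions on disjoint variables, each with $b$ negated variables. Only their total measure has to exceed $\epsilon$, so each can have about $\Lambda-b$ literals. Finding a constant fraction of them takes about $\binom{\Lambda-b}{b}$ queries. The golden ratio comes from optimizing $b$.

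\subsection{Upper Bound for Testing}

We run the learner without its last step, which is the only one whose query complexity depends on $n$. Following~\cite{BH}, we then compare the function with the hypothesis on the linear span of $\log(1/\epsilon)+O(1)$ random assignments.

\section{Definitions and Preliminary Results}

Let $\P_{n,s}$ be the class of $s$-sparse polynomials in $n$ variables, and let $\P_{n,d,s}$ consist of those of degree at most $d$. We identify an assignment in $\{0,1\}^m$ with the set of its $1$-coordinates, a monomial with the set of indices of its variables, and a polynomial $g$ with its set of monomials. Thus $|g|$ is the number of monomials, and $g(a)$ is the parity of the number of $v\in g$ with $v\subseteq a$. We write $\mu$ for the uniform measure. Under $\D_p$, each coordinate is $1$ independently with probability $p$.

For $a\subseteq b$, let $[a,b]=\{u: a\subseteq u\subseteq b\}$. A monomial $v\subseteq b$ is contained in $2^{|b\setminus(a\cup v)|}$ members of $[a,b]$, and any other monomial in none. Therefore
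\begin{equation}\label{sum}
\sum_{u\in[a,b]}g(u)\equiv|\{v\in g: b\setminus a\subseteq v\subseteq b\}|\pmod 2.
\end{equation}

For $E\subseteq\{0,1\}^m$ and $x\in\{0,1\}^m$, define
$$C_E(x)=\{z\supseteq x:[x,z]\cap E=\{x\}\},\qquad R_E(x)=|C_E(x)|.$$
Notice that $R_E(x)=0$ if and only if $x\notin E$. If $z\in C_E(x)$, then $[x,z]\subseteq C_E(x)$, and hence $|z\setminus x|\le\log R_E(x)$.

\begin{lemma}\label{cert}
If a polynomial $g$ agrees with the indicator function of $E$ on $C_E(x)$, then $|g|\ge R_E(x)$.
\end{lemma}
\begin{proof}
For $z\in C_E(x)$, the sum of $g$ over $[x,z]$ is $1$. By (\ref{sum}), some $v\in g$ satisfies $v\cup x=z$. Different $z$ give different $v$.
\end{proof}

For $2/3\le p<1$, put
$$A=\log\frac1p\in(0,1),\qquad B=\log\frac p{1-p}\ge1.$$
We now prove the main lemma.

\begin{lemma}\label{ineq}
For every $E\subseteq\{0,1\}^m$ and $2/3\le p<1$,
$$\E_{x\sim\D_p}\left[R_E(x)^B\right]\ge\mu(E)^A.$$
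\end{lemma}

Equality holds for every subcube. When $E$ is increasing, $R_E$ is the indicator of $E$, and the lemma is a case of the classical monotonicity of $\log_p\D_p(E)$; see~\cite{G}.

\begin{proof}
We use induction on $m$. For $m=0$, both sides are $0$ or both are $1$. For $m\ge1$, let $E_i=\{y:(i,y)\in E\}$, $i=0,1$, and $E_*=E_0\cup E_1$. Fix $y\in\{0,1\}^{m-1}$, and write $R_0,R_1,R_*$ for $R_{E_0}(y),R_{E_1}(y),R_{E_*}(y)$.

The interval from $(0,y)$ to $(1,z)$ meets $E$ exactly in $(0,y)$ if and only if $y\in E_0\setminus E_1$ and $z\in C_{E_*}(y)$. Hence
$$R_E(1,y)=R_1,\qquad R_E(0,y)=\begin{cases}R_0+R_*&y\in E_0\setminus E_1,\\R_0&\text{otherwise.}\end{cases}$$
Also, $y\in E_i$ implies $R_i\ge R_*$, because $E_i\subseteq E_*$. We claim that
\begin{equation}\label{point}
pR_E(1,y)^B+(1-p)R_E(0,y)^B\ge(1-p)\left(R_0^B+R_1^B\right)+(2p-1)R_*^B.
\end{equation}
If $y\notin E_*$, both sides vanish. If $y\in E_1$, the claim follows from $R_1\ge R_*$. If $y\in E_0\setminus E_1$, then $R_1=0$ and $R_0\ge R_*$. Since $B\ge1$, the function $t\mapsto(t+R_*)^B-t^B$ is nondecreasing, so
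$$(R_0+R_*)^B\ge R_0^B+(2^B-1)R_*^B.$$
Together with $(1-p)(2^B-1)=2p-1$, this proves (\ref{point}).

Let $w=\mu(E)$. The measures of $E_0$ and $E_1$ are, in some order, $w(1+u)$ and $w(1-u)$ with $0\le u\le1$. Moreover, $\mu(E_*)\ge w(1+u)$. Averaging (\ref{point}) over $y\sim\D_p$ and applying the induction hypothesis to $E_0,E_1,E_*$ gives
$$\E\left[R_E(x)^B\right]\ge w^A\left(p(1+u)^A+(1-p)(1-u)^A\right).$$
The last factor is concave in $u$. It equals $1$ at $u=0$ and $p2^A=1$ at $u=1$. It is therefore at least $1$ on $[0,1]$.
\end{proof}

Finally, we relate $A$ and $B$ to $Q$. We have $s^B\epsilon^{-A}=(p^{\beta-1}(1-p))^{-\log s}$. On $[2/3,1)$, this is smallest at $p=\max(2/3,1-1/\beta)$. Substituting this value gives
\begin{equation}\label{minQ}
Q(s,\epsilon)=\min_{2/3\le p<1}s^B\epsilon^{-A}.
\end{equation}
In particular, $Q(s,\epsilon)\le s/\epsilon$, and $Q(s,\epsilon/c)\le cQ(s,\epsilon)$ for $c\ge1$.

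\section{The Learning Algorithm}

In the first two subsections, the target is $F\in\P_{m,d,s}$, where $m\ge2$ and $d\ge1$. We set $W=4d$. The algorithm stores all the values of $F$ that it obtains.

\subsection{Stable Sets}

Let $P$ be a set of assignments, each of size at most $W$. Let $Z_P$ be the $P\times P$ matrix whose $(a,v)$ entry is $1$ if $v\subseteq a$ and $0$ otherwise. When $P$ is ordered by size, $Z_P$ is triangular with unit diagonal. So there is a unique polynomial $h_P\subseteq P$ that agrees with $F$ on $P$.

A {\it counterexample} is an assignment $c$ with $h_P(c)\ne F(c)$. We call $P$ {\it stable} if
$$h_P(a\cap b)=F(a\cap b)\quad\text{for all }a,b\in P.$$
Let $P_k=\{a\in P:|a|\le k\}$. By uniqueness, $h_{P_k}$ consists of the monomials of $h_P$ of size at most $k$. It agrees with $h_P$ on all assignments of size at most $k$. Thus, if $P_k$ is stable, so is $P_j$ for every $j\le k$.

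Let $\rho(P)$ be the rank over ${\rm GF}(2)$ of the matrix $(F(a\cap b))_{a,b\in P}$, and define
$$\Phi(P)=\sum_{k=0}^W\rho(P_k).$$
Neither $\rho$ nor $\Phi$ decreases when $P$ grows. The next lemma is the standard relation between this rank and the number of monomials; see~\cite{BW} for the real case.

\begin{lemma}\label{rank}
We have $\rho(P)\le s$ and $\Phi(P)\le(W+1)s$. If $P$ is stable, then
$$|h_P|=\rho(P)\le s\quad\text{and}\quad\Phi(P)=\sum_{a\in h_P}(W+1-|a|).$$
\end{lemma}
\begin{proof}
A monomial is contained in $a\cap b$ if and only if it is contained in both $a$ and $b$. So each monomial of $F$ contributes a matrix of rank at most one, and $\rho(P)\le s$. If $P$ is stable, the matrix equals $Z_P\Delta Z_P^T$, where $\Delta$ is the diagonal matrix of the coefficients of $h_P$. Its rank is then $|h_P|$. Applying these facts to each $P_k$ gives the statements about $\Phi$.
\end{proof}

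We now show that $\Phi$ pays for all changes in the hypothesis.

\begin{lemma}\label{move}
If $P\subseteq P'$ are both stable, then $|h_P+h_{P'}|\le2(\Phi(P')-\Phi(P))$.
\end{lemma}
\begin{proof}
Let $h=h_P$ and $h'=h_{P'}$. Let $Z'$ be the $h\times h'$ matrix whose $(a,v)$ entry indicates $v\subseteq a$. By the stability of $P$ and of $P'$,
$$Z_hZ_h^T=(F(a\cap b))_{a,b\in h}=Z'Z'^T.$$
The left side is nonsingular, so $Z'$ has a nonsingular $|h|\times|h|$ submatrix. A nonzero term in its determinant gives an injection $\pi:h\to h'$ with $\pi(a)\subseteq a$ for all $a$. If $a\in h\setminus h'$, the inclusion is strict. By Lemma~\ref{rank},
\begin{align*}
\Phi(P')-\Phi(P)&=\sum_{a\in h}(|a|-|\pi(a)|)+\sum_{v\in h'\setminus\pi(h)}(W+1-|v|)\\
&\ge|h\setminus h'|+|h'|-|h|=|h'\setminus h|.
\end{align*}
Since $|h|\le|h'|$, we also have $|h\setminus h'|\le|h'\setminus h|$, and the result follows.
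\end{proof}

The procedure {\bf Add} in Figure~\ref{figadd} uses a counterexample to enlarge a stable set.

\begin{figure}[ht]
\mybox{{\bf Add$(c)$}\\
{\bf Input}: A stable set $P$ and a counterexample $c$ with $|c|\le W$.
\begin{enumerate}
\item\label{a1} Query all the sets $a\cap c$, $a\in P$, and $c\setminus\{i\}$, $i\in c$. If one of them is a counterexample different from $c$, replace $c$ by it and repeat this step.
\item\label{a2} $P\gets P\cup\{c\}$.
\item\label{a3} If $P$ is stable, return. Otherwise, take the least $k$ for which $P_k$ is not stable, and $a,b\in P_k$ for which $a\cap b$ is a counterexample. Set $c\gets a\cap b$ and go to step~\ref{a1}.
\end{enumerate}}
\caption{Enlarging a stable set.}\label{figadd}
\end{figure}

\begin{lemma}\label{add}
Consider any sequence of calls to {\bf Add}, starting from $P=\emptyset$.
\begin{enumerate}
\item Every call ends with a stable set. In total, there are at most $(W+1)s$ insertions and $O(d^3s^2)$ queries.
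\item If $c$ is the first inserted set that contains $i$, then $F(c)\ne F(c\setminus\{i\})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that in step~\ref{a1}, $c$ is always a counterexample and $P_{|c|}$ is stable. This is true at the start of a call, and it remains true when $c$ is replaced by a smaller counterexample. In step~\ref{a3}, the counterexample $a\cap b$ is not in $P$, so it is a proper subset of $a$. Its size is less than $k$, and the claim follows from the minimality of $k$.

Now consider an execution of step~\ref{a2}, and let $j=|c|$. Just before it, $c\notin P$, so no member of $P_j$ contains $c$. Add the monomial $c$ to $h_{P_j}$. This corrects the value at $c$. It changes no value at $a\cap b$ or $a\cap c$ for $a,b\in P_j$, and those values were correct by stability and by step~\ref{a1}. Therefore $P_j\cup\{c\}$ is stable, and its interpolating polynomial has one more monomial. By Lemma~\ref{rank}, $\rho(P_j)$ increases. So every insertion increases $\Phi$, and there are at most $(W+1)s$ insertions.

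Each insertion is preceded by at most $W+1$ executions of step~\ref{a1}, each with at most $|P|+W=O(ds)$ queries. Step~\ref{a3} needs no queries, since $a\cap b$ was queried just before the later of $a,b$ was inserted. This proves item 1.

For item 2, just before $c$ is inserted, $h_P$ does not depend on coordinate $i$. By step~\ref{a1},
$$F(c)\ne h_P(c)=h_P(c\setminus\{i\})=F(c\setminus\{i\}).$$
\end{proof}

The procedure {\bf Add} needs a small counterexample. The next lemma provides one.

\begin{lemma}\label{shrink}
There is a randomized procedure {\bf Shrink}$(c)$ that, given a stable $P$ and a counterexample $c$, returns a counterexample of size at most $W$. Its expected number of queries is $O(sd\log m)$. Its queries and its output are subsets of $c$ or of members of $P$.
\end{lemma}
\begin{proof}
Let $k=\lceil\log(4s)\rceil$. There are two cases.

Suppose first that $h_P$ has a monomial $a$ with $|a|\ge2d$. Draw $k$ elements of $a$ uniformly and independently, and let $Y$ be the resulting set. Let $b$ be a smallest monomial of $h_P$ that contains $Y$. Query the at most $8s$ points of $[b\setminus Y,b]$, all of which have size at most $W$. By (\ref{sum}), $h_P$ sums to $1$ on this interval. Each monomial of $F$ contains $Y$ with probability at most $2^{-k}$. So with probability at least $1/2$ none does, and then $F$ sums to $0$ and one of the points is a counterexample. We repeat until one is found.

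Otherwise, $g=F+h_P$ has degree at most $2d$ and at most $2s$ monomials. While $|c|>4d$, do the following. Split $c$ into $4d$ parts, each of size at least $\lfloor|c|/(4d)\rfloor\ge|c|/(8d)$. Draw $k$ parts uniformly and independently, and let $Y_1,\ldots,Y_j$ be the distinct parts drawn. Query $c_I=c\setminus\bigcup_{i\in I}Y_i$ for all $I\subseteq[j]$. If $g(c_I)=1$ for some nonempty $I$, replace $c$ by $c_I$.

A monomial of $g$ meets at most half of the parts. So with probability at least $1-2s2^{-k}\ge1/2$, every monomial of $g$ is disjoint from some $Y_i$. In that event, every monomial is contained in an even number of the sets $c_I$, and $\sum_Ig(c_I)$ is even. Since $g(c_\emptyset)=1$, a replacement takes place. Each replacement multiplies $|c|$ by at most $1-1/(8d)$, so $O(d\log m)$ replacements suffice.
\end{proof}

\subsection{The Algorithm for $\P_{m,d,s}$}

We first show how to compute $C_E(x)$. Call a family $S_1,\ldots,S_J\subseteq[m]$ {\it good} if, for each $i\in[m]$, more than half of the sets that contain $i$ contain no relevant coordinate of $F$ other than $i$.

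Put each coordinate in each $S_j$ independently with probability $\theta=1/(4sd)$. There are at most $sd$ relevant coordinates. So $S_j$ contains $i$ and no other relevant coordinate with probability at least $3\theta/4$, and it contains $i$ together with another relevant coordinate with probability at most $\theta/4$. By Chernoff's bound and the union bound, for some $J=O(sd\log m)$ the family is good with probability at least $0.99$.

\begin{lemma}\label{explore}
Let $P$ be stable, let $E$ be the set of counterexamples, and let $x\in E$. Then $R_E(x)\le2s$. Given a good family, we can compute $C_E(x)$ with at most $J+2sR_E(x)$ queries. Each query has the form $x\cup S_j$, or $x\cup Y$ with $|Y|\le\log s+2$.
\end{lemma}
\begin{proof}
Lemma~\ref{cert} gives $R_E(x)\le|F+h_P|\le2s$.

Query $x\cup S_j$ for all $j$. For each $i$, the majority of the answers over the sets $S_j\ni i$ equals $F(x\cup\{i\})$. This determines
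$$V=\{i\notin x:x\cup\{i\}\notin E\}.$$
We have $|V|<R_E(x)$, and all members of $C_E(x)$ are subsets of $x\cup V$.

A set $z\supsetneq x$ is in $C_E(x)$ if and only if $z\notin E$ and $z\setminus\{i\}\in C_E(x)$ for all $i\in z\setminus x$. We can therefore list $C_E(x)$ in order of size, by querying $z\cup\{i\}$ for each listed $z$ and each $i\in V$. This takes at most $R_E(x)^2\le2sR_E(x)$ queries. The last statement follows from $|z\setminus x|\le\log(2s)$.
\end{proof}

Figure~\ref{figlearn} gives the learning algorithm for accuracy $\eta$. It uses
$$T=\left\lceil100(W+1)(2s)^B\eta^{-A}\right\rceil.$$

\begin{figure}[ht]
\mybox{{\bf Learn$(F,p,\eta)$}\\
{\bf Input}: A black-box for $F\in\P_{m,d,s}$, $2/3\le p<1$ and $0<\eta<1$.
\begin{enumerate}
\item Independently draw $S_1,\ldots,S_J$ as above, $x^{(1)},\ldots,x^{(T)}\sim\D_p$, and a uniform $\tau\in[T]$.
\item $P\gets\emptyset$.
\item For $t=1,\ldots,\tau-1$: if $F(x^{(t)})\ne h_P(x^{(t)})$, then
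\begin{enumerate}
\item Compute $C=C_E(x^{(t)})$, where $E$ is the current set of counterexamples.
\item With $C$ fixed, while some $c\in C$ has $F(c)\ne h_P(c)$, run {\bf Add}({\bf Shrink}$(c)$).
\end{enumerate}
\item Return $h_P$.
\end{enumerate}}
\caption{Learning $\P_{m,d,s}$ with accuracy $\eta$.}\label{figlearn}
\end{figure}

\begin{lemma}\label{learn}
Condition on the family $S_1,\ldots,S_J$ being good, and let $S_0=\emptyset$. Then:
\begin{enumerate}
\item {\bf Learn} returns an $s$-sparse polynomial that, with probability at least $0.99$, is at distance at most $\eta$ from $F$.
\item In expectation, it makes at most $T+O(s^2d^2(d+\log m))$ queries and runs in time $poly(m,s,d,T)$.
\item Every query and every member of $P$ is contained in a set $x^{(t)}\cup S_j\cup Y$ with $t\in[T]$, $0\le j\le J$ and $|Y|\le\log s+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $P$ is stable after every call to {\bf Add}, so the output is $s$-sparse by Lemma~\ref{rank}.

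For the analysis, let the loop run for all $T$ rounds. Let $h_t$ be the hypothesis before round $t$, let $E_t$ be its set of counterexamples, and put $w_t=\mu(E_t)$ and $r_t=R_{E_t}(x^{(t)})$. The output is $h_\tau$.

After round $t$, the hypothesis $h_{t+1}$ agrees with $F$ on $C_{E_t}(x^{(t)})$. On this set, $h_t+h_{t+1}$ is therefore the indicator of $E_t$. By Lemmas~\ref{cert},~\ref{move} and~\ref{rank},
\begin{equation}\label{total}
\sum_{t=1}^Tr_t\le\sum_{t=1}^T|h_t+h_{t+1}|\le2(W+1)s.
\end{equation}
On the other hand, $x^{(t)}$ is independent of $h_t$, and $r_t\le2s$. Since $B\ge1$, Lemma~\ref{ineq} gives
$$\E[r_t\mid h_t]\ge(2s)^{1-B}\,\E[r_t^B\mid h_t]\ge(2s)^{1-B}w_t^A.$$
Hence $\sum_t\E[w_t^A]\le(W+1)(2s)^B$. By Markov's inequality,
$$\Pr[w_\tau>\eta]\le\frac{(W+1)(2s)^B}{T\eta^A}\le\frac1{100}.$$
This proves item 1.

The samples cost at most $T$ queries. By Lemma~\ref{explore} and (\ref{total}), computing the sets $C$, together with the values of $F$ on them, costs at most $(J+2s)\sum_tr_t=O(s^2d^2\log m)$. By Lemma~\ref{add}, the calls to {\bf Add} cost $O(d^3s^2)$, and there are at most $(W+1)s$ of them. So the calls to {\bf Shrink} cost $O(s^2d^2\log m)$ in expectation. The remaining work consists of solving triangular systems and scanning lists of polynomial size. This proves item 2.

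Item 3 follows by induction over the run. It holds for the samples, and by Lemma~\ref{explore} it holds for the members of $C$ and the queries that compute $C$. The procedures {\bf Shrink} and {\bf Add} use only subsets of their input and of members of $P$.
\end{proof}

\subsection{The Algorithm for $\P_{n,s}$}

We now remove the bound on the degree and reduce the number of variables. Let $\sigma:[n]\to[m]$. For $i\in[m]$ and $u\in\{0,1\}^m$, let $f_{i,u}$ be the function of the variables in $\sigma^{-1}(i)$ obtained from $f$ by setting every other variable $x_j$ to $u_{\sigma(j)}$.

\begin{lemma}\label{reduce}
There is a polynomial-time algorithm that makes $O(\Lambda^3Q(s,\epsilon)+\Lambda^6s^2)$ queries to $f\in\P_{n,s}$ and, with probability at least $0.9$, returns a map $\sigma:[n]\to[m]$, an $s$-sparse polynomial $h(y_1,\ldots,y_m)$ of degree at most $\Lambda+2$, and an assignment $u^{(i)}$ for each variable $y_i$ that appears in $h$, such that:
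\begin{enumerate}
\item Each function $\ell_i=f_{i,u^{(i)}}+f_{i,u^{(i)}}(0)$ is a single variable $x_{j(i)}$.
\item The polynomial $h^*$ obtained from $h$ by substituting $x_{j(i)}$ for $y_i$ is at distance at most $\epsilon$ from $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a large absolute constant $\kappa\ge24$, let
$$p=\max(2/3,1-1/\beta),\qquad d=\lceil\kappa\Lambda^2\rceil,\qquad m=100(sd)^2,\qquad\eta=\epsilon/2.$$
Since $\Lambda\ge\max(2,\beta)$, we have $1-p\ge1/(2\Lambda)$ and $2^B\le2\Lambda$. By (\ref{minQ}), $T=O(\Lambda^3Q(s,\epsilon))$.

The algorithm draws $\sigma$ uniformly and runs {\bf Learn} with the black-box
$$G(y)=f(y_{\sigma(1)},\ldots,y_{\sigma(n)}).$$
It aborts if the number of queries or the time exceeds $200$ times the corresponding bound in Lemma~\ref{learn}. This gives the stated complexity. The polynomial $h$ consists of the monomials of $h_P$ of size at most $\Lambda+2$, and $u^{(i)}$ is the first set inserted into $P$ that contains $i$.

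We turn to correctness. Call a monomial of $f$ {\it long} if its size exceeds $d$, and let $f^-$ be the sum of the other monomials. For each long monomial $v$, fix a subset $v'\subseteq v$ of size $d$. The sets $v'$ and the variables of $f^-$ together contain at most $sd$ variables. With probability at least $0.99$, $\sigma$ is injective on them. Fix such a $\sigma$. Then
$$F(y)=f^-(y_{\sigma(1)},\ldots,y_{\sigma(n)})\in\P_{m,d,s}$$
is $f^-$ with its variables renamed.

For fixed $t$ and $j$, each coordinate is absent from $x^{(t)}\cup S_j$ independently with probability at least $1/(4\Lambda)$. For a long $v$, the expected size of $\sigma(v')\setminus(x^{(t)}\cup S_j)$ is thus at least $\kappa\Lambda/4\ge6\Lambda$. By Chernoff's bound, this size is below $3\Lambda$ with probability at most $e^{-\kappa\Lambda/32}$. The number of triples $(v,t,j)$ is at most $sT(J+1)\le\kappa^{O(1)}2^{O(\Lambda)}$, where the implied constants do not depend on $\kappa$. So for large $\kappa$, with probability at least $0.99$, all these sizes are at least $3\Lambda\ge\log s+4$.

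Assume that this event occurs and that the family is good. Consider the run of {\bf Learn} on $F$ with the same random choices. By item 3 of Lemma~\ref{learn},
\begin{equation}\label{safe}
|\sigma(v')\setminus u|\ge2\quad\text{for every long $v$ and every $u$ that is a query or a member of $P$.}
\end{equation}
All long monomials therefore vanish on the queries, and the runs on $F$ and on $G$ are identical.

Each of the following has probability at most $0.01$: a collision of $\sigma$, a failure of the event above, a family that is not good, an abort of the run on $F$ with a good family, and an error above $\eta$ in that run. Assume that none occurs.

By Lemma~\ref{add}, $F(u^{(i)})\ne F(u^{(i)}\setminus\{i\})$. So $\sigma^{-1}(i)$ contains a variable $x_{j(i)}$ of $f^-$, and by injectivity it contains only one. By (\ref{safe}), every long monomial has a variable outside $\sigma^{-1}(i)$ that is set to $0$ in $f_{i,u^{(i)}}$. Thus $f_{i,u^{(i)}}$ is $x_{j(i)}$ or $x_{j(i)}+1$, which proves item 1.

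The distance from $h$ to $h_P$ is at most $s2^{-\Lambda-2}=\epsilon/4$. The distance from $h_P$ to $F$ is at most $\epsilon/2$, and the distance from $f^-$ to $f$ is at most $s2^{-d}\le\epsilon/4$. Renaming the variables preserves distances, so item 2 follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{one}]
Run the algorithm of Lemma~\ref{reduce}. At most $s(\Lambda+2)$ variables appear in $h$. For each of them, find $j(i)$ by binary search on $\ell_i$, using at most $\lceil\log n\rceil+1$ queries to $f$. Return $h^*$.
\end{proof}

\section{Lower Bounds}

In this section, $L=\lfloor\log(1/\epsilon)\rfloor\ge5$, $r=\lfloor\log s\rfloor$ and $n\ge(s\Lambda)^2$. The learning algorithm may be randomized and adaptive.

\begin{lemma}\label{lb}
Let $0\le b\le r$ be an integer, $d=L+r-b-3$ and $M=\binom db$. If $M\ge10$, then learning $\P_{n,s}$ requires more than $M/10$ queries.
\end{lemma}
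\begin{proof}
Let $K=2^{r-b}$, and fix disjoint sets $I_1,\ldots,I_K\subseteq[n]$ of size $d$. Independently for each $i$, draw $v_i$ uniformly from the $M$ assignments to $I_i$ that have exactly $b$ zeros. Let $f$ be the sum modulo $2$ of the $K$ conjunctions ``$x_{I_i}=v_i$''. Each conjunction has $2^b$ monomials, so $f\in\P_{n,s}$.

Suppose that an algorithm learns with $q\le M/10$ queries. We may assume that each query reveals the values of all $K$ conjunctions. Say that $v_i$ is {\it hit} if some query satisfies the $i$th conjunction. Fix the coins and all $v_j$ with $j\ne i$. Until $v_i$ is hit, the queries follow a fixed sequence. So $v_i$ is hit with probability at most $q/M$.

Given the coins and all the answers, the $v_i$ are still independent, and each one that was not hit is uniform over at least $M-q$ values. Draw a fresh sample $v'_1,\ldots,v'_K$ from this conditional distribution, and let $f'$ be the corresponding polynomial. Since $f$ and $f'$ are conditionally independent and identically distributed, Jensen's inequality shows that the output is within $\epsilon$ of both with probability at least $(2/3)^2=4/9$. So with at least this probability, their distance is at most $2\epsilon$.

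On the other hand,
$$\Pr[v_i=v_i']\le\frac qM+\frac1{M-q}\le\frac{19}{90}.$$
By Markov's inequality, $v_i=v'_i$ for more than half of the indices with probability at most $19/45<4/9$. In all other cases, $f+f'$ is a sum of $k$ conjunctions, where $K\le k\le2K$. Each has measure $2^{-d}$, and any two are independent or disjoint. Since $K2^{-d}=2^{3-L}\le1/4$, the probability that exactly one of them holds is at least
$$k2^{-d}\left(1-k2^{-d}\right)\ge2^{2-L}\ge4\epsilon.$$
So in those cases the distance exceeds $2\epsilon$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
For the first summand, we recall the counting argument of~\cite{B22}. Let $k=L-2$, and consider all sums of $s$ distinct monomials of size $k$. There are at least $((n/k)^k/s)^s\ge n^{ks/2}$ of them. A nonzero polynomial of degree $k$ is $1$ on at least a $2^{-k}$ fraction of the cube, so their pairwise distances are at least $4\epsilon$. For some setting of its coins, the algorithm succeeds on $2/3$ of them, and with $q$ queries it has at most $2^q$ outputs. Hence $q=\Omega(sL\log n)$.

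For the second summand, we apply Lemma~\ref{lb}. (If $M<10$, the bound $M/10$ follows from $q\ge1$.) We use $\binom db\ge2^{dH_2(b/d)}/(d+1)$, and the fact that changing $b$ and $d$ by $O(1)$ changes $dH_2(b/d)$ by $O(\log\Lambda)$.

If $\beta\ge\varphi^2$, take $b=r$. Then $d=L-3$ and $M=\tilde\Omega((1/\epsilon)^{H_2(1/\beta)})$.

If $\beta\le\varphi^2$, take $b=\lfloor(L+r-3)/(1+\varphi^2)\rfloor$. This is at most $r$, because $\Lambda\le(1+\varphi^2)\log s$. Then $d=\Lambda/(1+\varphi^{-2})+O(1)$ and $b=\varphi^{-2}d+O(1)$. From $1-\varphi^{-2}=\varphi^{-1}$ we get $H_2(\varphi^{-2})=(1+\varphi^{-2})\log\varphi$. Therefore $M=\tilde\Omega(\varphi^\Lambda)=\tilde\Omega((s/\epsilon)^{\log\varphi})$.
\end{proof}

\section{The Tester}

The argument in this section is that of Bshouty and Haddad~\cite{BH}, applied to Lemma~\ref{reduce}. It uses two known tools.

First, by~\cite{PRS}, $O(\log(1/\delta))$ queries suffice to distinguish, with error probability $\delta$, a single variable from a function at distance more than $1/10$ from every variable.

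Second, if $\ell$ is within $1/10$ of $x_j$, then for every $z$ and a uniform $v$ we have $\ell(z+v)+\ell(v)=z_j$ with probability at least $4/5$. This is the self-corrector of~\cite{BLR}. A majority vote gives $z_j$ with error probability $\delta$ from $O(\log(1/\delta))$ queries, without knowledge of $j$.

\begin{proof}[Proof of Theorem~\ref{three}]
Let $t=\lceil\log(20/\epsilon)\rceil$. The tester does the following.
\begin{enumerate}
\item Run the algorithm of Lemma~\ref{reduce} with accuracy $\epsilon/1000$. Reject unless, within its time and query bounds, it returns $\sigma$, an $s$-sparse $h$ of the stated degree, and the assignments $u^{(i)}$, with $\sigma^{-1}(i)\ne\emptyset$ for each variable $y_i$ of $h$.
\item Test that every $\ell_i$ is a variable, with total error probability $0.01$. Reject if a test fails.
\item Draw independent uniform $z^{(1)},\ldots,z^{(t)}\in\{0,1\}^n$. Use the self-corrector on each $\ell_i$ to find all the bits $z^{(k)}_{j(i)}$, with total error probability $0.01$.
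\item For each of the $2^t-1$ nontrivial linear combinations $z$ of the $z^{(k)}$, compute the bits $z_{j(i)}$ by linearity, and from them $h^*(z)$. Accept if $f(z)=h^*(z)$ for all these $z$, and reject otherwise.
\end{enumerate}
By (\ref{minQ}), step 1 makes $\tilde O(Q(s,\epsilon)+s^2)$ queries. Steps 2 and 3 make $\tilde O(s)$ queries, and step 4 makes at most $40/\epsilon$.

Suppose $f\in\P_{n,s}$. With probability at least $0.88$, steps 1--3 succeed and $h^*$ is within $\epsilon/1000$ of $f$. Each point in step 4 is uniform and independent of $h^*$, so the probability that $f$ and $h^*$ differ on one of them is at most $0.04$. The tester accepts with probability greater than $2/3$.

Suppose $f$ is at distance at least $\epsilon$ from $\P_{n,s}$, and fix an output of step 1. If some $\ell_i$ is at distance more than $1/10$ from every variable, step 2 rejects with probability at least $0.99$. Otherwise, each $\ell_i$ is within $1/10$ of a unique variable $x_{j(i)}$. These variables define an $s$-sparse polynomial $h^*$, which is at distance at least $\epsilon$ from $f$. The points in step 4 are uniform and pairwise independent. By Chebyshev's inequality, $f$ and $h^*$ agree on all of them with probability at most $1/((2^t-1)\epsilon)\le1/19$. Adding the error of step 3, the tester rejects with probability greater than $2/3$.

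Finally, if $\beta\ge1$, then both $s^2$ and $Q(s,\epsilon)$ are at most $s/\epsilon$. If $\beta\ge2.41$, then both are at most $(1/\epsilon)^\alpha$, where
$$\alpha=\max\left(\frac2{2.41},\ H_2(1/3),\ \frac1{2.41}+\log\frac32\right)<1.$$
In that range $\Lambda\le2\log(1/\epsilon)$, so the total number of queries is $O(1/\epsilon)$.
\end{proof}

\end{document}
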